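# The sample complexity of algorithm-independent certificates for the iterates of multi-agent scenario optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Scenario theory certifies the exact solution of a multi-agent convex program with private datasets. Many distributed algorithms reach that solution only in the limit, reusing the same data at every round. We ask how many scenarios are needed to certify the first $T$ iterates, whatever algorithm generates the agents' local costs. Consider $m$ agents with $n\ge3$ variables each, a joint violation level $\varepsilon\le 1/4$ and a fixed confidence. If local decisions must cost no more than the robust ones, the answer is $\Theta(mnT/\varepsilon)$ scenarios per agent. The lower bound holds for every local decision rule, so noise, subsampling and validation cannot improve the order attained by plain reuse. If a tolerance $\eta$ is allowed, with Lipschitz costs on the unit ball, the answer is $m\min\{T/\eta^2,n\}/\varepsilon$ up to a factor $O(\ln(1/\eta))$, for $n$ above and $\varepsilon,\eta$ below absolute constants and fixed confidence at least $0.9$. We also construct problems on which a standard proximal algorithm converges to a robustly feasible solution, while its iterates violate the constraints with probability close to one over an arbitrarily long horizon.

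## 1. INTRODUCTION

In many networked decision problems, each agent knows the uncertainty only through data that it does not share. Falsone et al. (2020) model this situation with the program

$$
\mathrm P_N:\quad \min_{x\in X} f(x)\quad\text{subject to}\quad x\in\bigcap_{i=1}^m\bigcap_{\delta\in S_i}X_i(\delta). \tag{1}
$$

Here $f$, $X$ and $X_i(\delta)$ are convex, and $S_i$ is the private dataset of agent $i$, drawn from an unknown probability $\mathbb P$. They bound the probability that the solution violates the constraint of some agent for a new $\delta$. Their certificate applies to any distributed algorithm that returns this solution.

The algorithms they recommend, Margellos et al. (2018) and Falsone et al. (2017), converge asymptotically. At each round an agent minimizes a local cost over its scenario constraints, and the answers determine the next costs. What is implemented is an iterate, obtained from costs that already depend on the data. The certificate for (1) does not cover it.

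Our objective is to determine how much data an algorithm-independent certificate for the iterates requires. We allow the agents to replace their local scenario programs with any rule they like, and we consider two cases:

(a) constraints must hold exactly;

(b) constraints and costs are assessed up to a tolerance $\eta>0$, with decisions in the unit ball and 1-Lipschitz costs.

Let $N^\star(\eta)$ be the number of scenarios per agent needed for $T$ rounds at violation level $\varepsilon$ and confidence $0.9$. Section 2 gives the precise definition. For $n\ge3$ and $\varepsilon\le1/4$ we prove that

$$
N^\star(0)=\Theta\!\left(\frac{mnT}{\varepsilon}\right). \tag{2}
$$

For $n$ above and $\varepsilon,\eta$ below absolute constants we prove that

$$
c\,\frac m\varepsilon\min\Big\{\frac T{\eta^2},\,n\Big\}\le N^\star(\eta)\le C\,\frac m\varepsilon\min\Big\{\frac T{\eta^2},\,n\ln\frac1\eta\Big\}, \tag{3}
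$$

with absolute constants $c,C>0$. In case (a), $T$ rounds thus need $T$ times the data of one round, whereas $T$ costs fixed in advance would add only a term of order $(\ln T)/\varepsilon$. In case (b), up to the logarithm, the only saving is to certify the whole feasible set at once.

The sharpest certificates for private datasets that we know, those of Garatti et al. (2026), concern the output of a consistent decision scheme such as (1). Carlone et al. (2014) reach the exact solution in finite time by exchanging constraints. For cascades of scenario programs, Margellos et al. (2015) and Kariotoglou et al. (2016) give bounds in which the dimensions of the stages add up. Our upper bounds combine that idea with known tools. The contribution of this paper is the converse, for arbitrary rules and for an actual algorithm.

Adaptive data analysis suggests that one could do better. Suitably randomized rules answer $T$ adaptively chosen mean queries with about $\sqrt T$ samples (Dwork et al., 2015; Bassily et al., 2016). The same holds for median queries with a finite range (Feldman and Steinke, 2017). For means the rate $\sqrt T$ is optimal (Hardt and Ullman, 2014; Steinke and Ullman, 2015). Results (2) and (3) show that scenario programs admit no such square-root saving. To our knowledge, no lower bound of this kind was available for them.

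Our proofs borrow from this literature. Identifying sample points and then switching them off is the strategy of Hardt and Ullman and of Steinke and Ullman. Case (a) uses a Ramsey argument related to the impossibility of privately finding an interior point (Bun et al., 2015; Alon et al., 2019). Case (b) uses fingerprinting scores, as Attias et al. (2024) do for a single convex learning problem, and nearly orthogonal directions, as in Feldman (2016). That iterates can record the sample is known for gradient descent (Amir et al., 2021).

Section 2 proves (2) and (3). Section 3 applies the results to distributed algorithms, and Section 4 lists open questions.

## 2. SCENARIO APPROACH WITH REUSED DATASETS

Agent $i$, $i=1,\dots,m$, has a decision set $\bar X_i\subset\mathbb R^n$, constraints $X_i(\delta)\subseteq\bar X_i$, and a list $S_i$ of $N$ scenarios. All $mN$ scenarios are independent with law $\mathbb P$. Measurability is assumed throughout.

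**Assumption 1.** (convexity and robust feasibility).

1. $\bar X_i$ is compact and convex, and every $X_i(\delta)$ is closed and convex.
2. The robust set $R_i=\{x:\ x\in X_i(\delta)\text{ for }\mathbb P\text{-almost every }\delta\}$ is non-empty.
3. Either $\eta=0$, or $\eta\in(0,1]$, each $\bar X_i$ lies in the Euclidean unit ball and all costs are 1-Lipschitz.

The set $R_i$ is compact. Considering a countable dense subset shows that, almost surely, every sampled constraint of agent $i$ contains $R_i$.

At round $t=1,\dots,T$, a *protocol* gives agent $i$ a convex cost $f_i^t:\mathbb R^n\to\mathbb R$, and the agent replies with $x_i^t\in\bar X_i$. The protocol stands for the network and the algorithm together. It may be randomized and may depend on $\mathbb P$, but it accesses the datasets only through earlier replies.

The agent computes its reply with a *local rule*. This is any randomized map, with memory, of its own dataset and the costs it has received. The rule may depend on the constraint maps and on all parameters, but not on $\mathbb P$ or the protocol.

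Define the joint violation probability and the robust local optimum by

$$
V_t=\mathbb P\{\delta:\ \operatorname{dist}(x_i^t,X_i(\delta))>\eta\text{ for some }i\},\qquad J_i^t=\min_{x\in R_i}f_i^t(x).
$$

Round $t$ is *valid* if

$$
V_t\le\varepsilon\qquad\text{and}\qquad f_i^t(x_i^t)\le J_i^t+\eta\quad\text{for all }i. \tag{4}
$$

Every scenario solution meets the second condition. It prevents a rule from ignoring the costs and repeating a single certified point.

Given $\varepsilon,\beta\in(0,1)$, $N^\star(\eta)$ is the least $N$ with the following property. For all constraint maps there are local rules such that, for every $\mathbb P$ and every protocol satisfying Assumption 1, all $T$ rounds are valid with probability at least $1-\beta$.

### 2.1 Certificates for all iterates

In case (a) we use the *plain rule*. It minimizes $f_i^t$ subject to the constraints in $S_i$, and breaks ties by least norm.

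In case (b) we use a version of the *switching rule* of Polyak (1967). Starting from a fixed point of $\bar X_i$, it performs $\lfloor16/\eta^2\rfloor+1$ steps of the following form.

- If some constraint in $S_i$ is farther than $\eta/2$ from the current point $x$, project $x$ onto the first such constraint.
- Otherwise, record $x$ and move to the projection of $x-\eta g$ onto $\bar X_i$, where $g$ is the least-norm subgradient of $f_i^t$ at $x$.

The reply is the first recorded point of least cost.

The switching rule meets the cost condition in (4). Indeed, a step of the first kind reduces the squared distance to a minimizer over $R_i$ by at least $\eta^2/4$. A step of the second kind reduces it by at least $\eta^2$ whenever $f_i^t(x)>J_i^t+\eta$. The squared distance starts at no more than 4, so some recorded point has cost at most $J_i^t+\eta$.

Under both rules the reply is within $\eta/2$ of all constraints in $S_i$. It also has a *support set*: a set of scenarios such that every sub-list containing them gives the same reply to the same cost.

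For the switching rule, take the at most $17/\eta^2$ scenarios used in projections. For the plain rule, $n$ scenarios suffice by the usual argument (Calafiore and Campi, 2006). The points of $\bar X_i$ that are lexicographically better in cost and norm form a convex set, which misses the intersection of the constraints. By Helly's theorem it misses the intersection of at most $n$ of them.

Let $s_t$ count the scenarios of all agents that have appeared in a support set up to round $t$. Let $\bar V_t\ge V_t$ be the probability that $\operatorname{dist}(x_i^\tau,X_i(\delta))>\eta$ for some $i$ and some $\tau\le t$.

**Proposition 1.** Let Assumption 1 hold and let the agents use the rules above. For every protocol, integer $s\ge1$ and $\varepsilon\in(0,1)$,

$$
\Pr\{\exists t:\ s_t\le s\text{ and }\bar V_t>\varepsilon\}\le e^{(5s-\varepsilon N)/2}. \tag{5}
$$

*Proof.* We adapt the block argument of Bousquet et al. (2020). Fix the randomness of the protocol, and choose $2s$ disjoint groups of $\lfloor N/(2s)\rfloor$ indices in $\{1,\dots,N\}$. For a union $G$ of $s$ groups, consider the run in which every agent deletes its scenarios with index in $G$.

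Let $\tau_G$ be the first round of this run with $\bar V_t>\varepsilon$. Let $E_G$ be the event that $\tau_G$ exists and that each agent's replies up to $\tau_G$ are within $\eta$ of all its deleted constraints. The run is independent of the deleted scenarios. Given the run, a deleted scenario of agent $i$ fails this test with some probability $v_i$, and $\sum_iv_i\ge\bar V_{\tau_G}>\varepsilon$. Since $\prod_i(1-v_i)^{|G|}\le e^{-\varepsilon|G|}$, we get $\Pr(E_G)\le e^{-\varepsilon(N/2-s)}$.

Suppose the event in (5) occurs, first at round $t$. At most $s$ groups contain the index of a support scenario used so far, so some $G$ avoids all these indices. By induction on the round, deleting $G$ leaves the run unchanged up to $t$. Hence $\tau_G=t$ and $E_G$ occurs. There are at most $4^s$ choices of $G$, and $\ln4+\varepsilon<5/2$. ∎

**Theorem 1.** Let Assumption 1 hold. With the rules above, all $T$ rounds are valid with probability at least $1-\beta$ provided that

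$$
\varepsilon N\ge 2\ln\frac1\beta+
\begin{cases}5mnT&\text{in case (a)},\\[2pt] m\min\{85T/\eta^2,\ n\ln(9/\eta)\}&\text{in case (b)}.\end{cases}
$$

*Proof.* The terms containing $T$ follow from Proposition 1 and the sizes of the support sets.

For the remaining term, take an $\eta/4$-net of each $\bar X_i$ with at most $(9/\eta)^n$ points. If $V_t>\varepsilon$, the net points $x_i'$ nearest to the replies satisfy

$$
\sum_i\mathbb P\{\operatorname{dist}(x_i',X_i(\delta))>3\eta/4\}>\varepsilon .
$$

Yet each $x_i'$ is within $3\eta/4$ of all constraints in $S_i$. For a fixed tuple satisfying the displayed inequality, this has probability at most $e^{-\varepsilon N}$. A union bound over the at most $(9/\eta)^{mn}$ tuples completes the proof. ∎

**Remark 1.** (a posteriori form). Summing (5) over $s$ shows that, with confidence $1-\beta$,

$$
\bar V_t\le\frac{7\max\{s_t,1\}+2\ln(1/\beta)}N\qquad\text{for all }t.
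$$

The agents can evaluate this bound while the algorithm runs. It stops growing when no new support scenarios appear.

### 2.2 Limits of arbitrary local rules

*A common construction.* Each agent owns $k$ blocks of variables $(u_b,y_b)$, so there are $K=mk$ blocks in total. Unused coordinates are fixed at zero. The cost will act on $u_b$ and thereby select one of many feasibility problems in $y_b$.

Fix an integer $M$ and $p\in(0,1]$. A *label* is a pair $q=(t,U)$ with $1\le t\le T$ and $U\subseteq\{1,\dots,M\}$. Each label has its own unit vector $e_q$. For each block $b$ and label $q=(t,U)$ we draw an independent random *table*, which assigns an *entry* to every $j\in U$.

Scenario $\delta_{b,j}$ consists of $b$, $j$ and the entries of $j$ in all tables of block $b$. It constrains only block $b$, through a formula fixed in advance. The measure $\mathbb P$ gives mass $p/(KM)$ to each $\delta_{b,j}$, and mass $1-p$ to a scenario that imposes nothing. Thus the constraint maps are known, while $\mathbb P$ depends on the tables. It suffices to prove our bounds on average over the tables.

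We generate the datasets by drawing the indices $(b,j)$ independently of the tables. Let $I_b$ be the set of $j$ such that the owner of $b$ has sampled $\delta_{b,j}$. Then

$$
\mathbb E|I_b|\le Np/K. \tag{6}
$$

The protocol maintains sets $U_b^t$, starting from $U_b^1=\{1,\dots,M\}$. At round $t$ it sends each agent a positive multiple of

$$
-\sum_b\langle e_{(t,U_b^t)},u_b\rangle, \tag{7}
$$

where the sum is over that agent's blocks. It then deletes elements of $U_b^t$, using only the replies $y_b^1,\dots,y_b^t$ and the tables of block $b$ selected so far.

The costs sent to an agent up to round $t$ involve neither other agents' replies nor any direct use of tables of rounds $t$ or later. This gives the following property.

**(F)** Fix $b$ and $q=(t,U)$. Condition on the sampled indices, all other tables and the randomness of the rules. Then $U_b^t$ and $y_b^t$ depend on table $(b,q)$ only through the entries of the elements of $I_b\cap U$.

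*Exact feasibility.* We need random increasing sequences whose subsequences are almost indistinguishable. Such sequences appear in Jakobsen et al. (2016) and Gravin et al. (2023). We include a short proof of the form we use.

**Lemma 1.** For every $L$ and $\gamma>0$ there is a finitely supported random sequence $0<a_1<\dots<a_L<1$ with the following property. For every $I\subseteq\{1,\dots,L\}$, every real function $\phi$ of $a_I=(a_\ell)_{\ell\in I}$, and every $r<L$ with $r,r+1\notin I$,

$$
\Pr\{a_r\le\phi(a_I)<a_{r+1}\}\le\gamma .
$$

*Proof.* Consider a zero-sum game. The minimizer chooses an $L$-subset $a$ of $\{1,\dots,H\}$, listed in increasing order. The maximizer chooses a $[0,1]$-valued function $\psi_{IJ}$ on subsets of $\{1,\dots,H\}$ for every pair $I,J\subseteq\{1,\dots,L\}$ of equal size. The payoff is

$$
\sum_{I,J}\big[\psi_{IJ}(a_I)-\psi_{IJ}(a_J)\big].
$$

Given $\psi$, color each subset by the values of all the $\psi_{IJ}$, rounded down to multiples of $\gamma4^{-L}$. The number of colors does not depend on $H$. By Ramsey's theorem, for $H$ large enough there is an $L$-subset whose subsets of equal size all have equal color. Its payoff is at most $\gamma$.

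The expected payoff is bilinear in $\psi$ and the law of $a$. By the minimax theorem, one law has expected payoff at most $\gamma$ against every $\psi$. Under this law, $a_I$ and $a_J$ are within $\gamma$ in total variation whenever $|I|=|J|$. Divide all terms by $H+1$.

Finally, $r$ has the same position in $I\cup\{r\}$ as $r+1$ has in $I\cup\{r+1\}$. Hence $\Pr\{a_r\le\phi(a_I)\}$ and $\Pr\{a_{r+1}\le\phi(a_I)\}$ differ by at most $\gamma$. ∎

**Theorem 2.** Let $\eta=0$, $n\ge3$, $\varepsilon\le1/4$ and $\kappa>0$, and fix $m$ and $T$. There are constraint maps such that, for all $N$ and all local rules, some $\mathbb P$ and some protocol with linear costs satisfy Assumption 1 and give

$$
\mathbb E[\text{number of valid rounds}]\le\frac{8\varepsilon N}{m\lfloor n/3\rfloor}+\kappa. \tag{8}
$$

Consequently, $N^\star(0)\ge(1-\beta)\,m\lfloor n/3\rfloor\,T/(8\varepsilon)$.

*Proof.* Take $k=\lfloor n/3\rfloor$, $M=4T$ and $p=4\varepsilon$. Let $u_b$ range over the unit disc and $y_b$ over $[0,1]$. Choose distinct unit vectors $e_q\in\mathbb R^2$, and choose $\Lambda$ so that $\Lambda(1-\langle e_q,e_{q'}\rangle)\ge1$ for $q\ne q'$.

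A table with label $(t,U)$ is a sequence from Lemma 1 of length $L=2|U|$. The entry of the $\ell$-th element of $U$ is the interval $[a_\ell,a_{L+1-\ell}]$, and we say that this element *holds* the two endpoints. The intervals of a table are nested. For each label $q=(t,U)$ with $j\in U$, scenario $\delta_{b,j}$ imposes

$$
\operatorname{dist}\big(y_b,\ \text{entry of }j\text{ in table }(b,q)\big)\le\Lambda(1-\langle e_q,u_b\rangle). \tag{9}
$$

If $u_b=e_q$, the constraints of all other labels are void, and any $y_b$ in the innermost interval is robustly feasible. Hence Assumption 1 holds and the robust optimum of (7) is $-k$. In a valid round we therefore have $u_b=e_{(t,U_b^t)}$ in every block.

Say that block $b$ is *hit* at round $t$ if $y_b^t\in[a_r,a_{r+1})$ for some $r$ in the selected table. The protocol then deletes the holders of $a_r$ and $a_{r+1}$. Otherwise it deletes nothing. Thus $|U_b^t|\ge2T+2$ for all $t\le T$.

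Consider a valid round. In a block that is not hit, $y_b^t$ lies outside all the intervals except possibly the outermost one, so more than $M/2$ scenarios are violated. At most $\varepsilon KM/p=KM/4$ scenarios are violated in total. Hence at least $K/2$ blocks are hit.

Call a hit *false* if neither holder belongs to $I_b$. By (F) and Lemma 1, a false hit at a given block, label and position $r$ has probability at most $\gamma$. Every other hit deletes an element of $I_b$, and each element is deleted at most once. By (6),

$$
\frac K2\,\mathbb E[\text{number of valid rounds}]\le Np+K\cdot T2^M\cdot2M\gamma .
$$

Choosing $\gamma$ small gives (8). If all rounds are valid with probability at least $1-\beta$, the left side of (8) is at least $(1-\beta)T$. Letting $\kappa\to0$ proves the last claim. ∎

Theorems 1 and 2 prove (2). In the worst case, datasets of size $N$ yield only $O(\varepsilon N/(mn))$ valid rounds on average, however long the run is. The lower bound therefore also holds if confidence $1-\beta$ is required only separately for each round.

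**Remark 2.** (number of inequalities). Each scenario in (9) imposes at most $T16^T\le32^T$ linear inequalities on $\bar X_i$. If only $r\ge32$ inequalities per scenario are allowed, the lower bound holds with $T$ replaced by $\min\{T,\lfloor\log_{32}r\rfloor\}$. Some such cap is unavoidable, since for fixed $r$ Vapnik–Chervonenkis theory certifies the entire feasible set (Alamo et al., 2009).

*Feasibility up to a tolerance.* The intervals obtained from Lemma 1 require extremely fine resolution. The next result shows that, in high dimension, linear growth in $T$ persists when small violations are ignored.

**Theorem 3.** There are absolute constants $c>0$ and $n_0$ such that, for $n\ge n_0$, $0<\eta\le10^{-3}$, $\varepsilon\le10^{-2}$ and $\beta\le10^{-1}$,

$$
N^\star(\eta)\ge c\,\frac m\varepsilon\min\{T/\eta^2,\ n\}.
$$

This holds even with linear costs, and even if confidence $1-\beta$ is required only separately for each round.

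*Proof.* Put $p=100\varepsilon$, $M=40000\,T$ and $d=C_0M$, where $C_0$ is a large absolute integer. Suppose first that $k\ge1$ satisfies

$$
k\le\frac1{8000\eta^2},\qquad 2kd\le n. \tag{10}
$$

We prove that $Np\ge KT/75$. We may assume $Np\le10^{-3}KM$, since otherwise this is immediate.

*Step 1: the instance.* Let $u_b$ and $y_b$ range over the unit ball of $\mathbb R^d$. An agent's decision is $x=(2k)^{-1/2}(u_b,y_b)_b$, which has norm at most one. Multiply (7) by $1/(\sqrt2k)$, which makes it 1-Lipschitz in $x$.

Choose the $e_q$ with pairwise inner products at most $1/2$. This is possible for large $C_0$: there are at most $4^M$ labels, and two normalized random sign vectors fail the condition with probability at most $e^{-d/8}$.

A table consists of a vector $\theta$, uniform on $[-d^{-1/2},d^{-1/2}]^d$, and of entries $z_j\in\{\pm d^{-1/2}\}^d$ for $j\in U$. Given $\theta$, all coordinates of all entries are independent, with $\mathbb E[z_j\mid\theta]=\theta$. The vector $\theta$ is not part of any entry. For each label $q=(t,U)$ with $j\in U$, scenario $\delta_{b,j}$ imposes

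$$
\langle z_j,y_b\rangle+3(1-\langle e_q,u_b\rangle)\ge\tfrac14, \tag{11}
$$

with $z_j$ taken from table $(b,q)$. The origin is robustly feasible. If $u_b=e_q$, the constraints of all other labels are void.

Each pair $(b,j)$ has a score, initially zero. At round $t$ the protocol adds $\langle z_j-\theta,y_b^t\rangle$ to the score of each $j\in U_b^t$, using the selected table. It deletes $j$ once the score exceeds 1. Increments are at most 2, so scores never exceed 3. We write $\theta_b^t$ for the vector $\theta$ of the selected table.

*Step 2: correlation is paid for in scores.* For any $I\subseteq U$, Laplace's rule of succession gives $\mathbb E[\theta\mid z_I]=\sum_{j\in I}z_j/(|I|+2)$. Equivalently,

$$
\mathbb E\Big[\sum_{j\in I}(z_j-\theta)\,\Big|\,z_I\Big]=2\,\mathbb E[\theta\mid z_I].
$$

Apply this to table $(b,(t,U))$ with $I=I_b\cap U$. By (F) we may take the inner product with $y_b^t\mathbf 1\{U_b^t=U\}$ inside the conditional expectations. Summing over labels and blocks, and using (6), we obtain

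$$
2\sum_{t}\sum_b\mathbb E\langle\theta_b^t,y_b^t\rangle=\mathbb E\sum_b\sum_{j\in I_b}(\text{final score of }(b,j))\le3Np. \tag{12}
$$

*Step 3: most blocks are regular.* Call block $b$ *regular* if both of the following hold.

- In each of its tables, $\langle z_j,\theta\rangle\ge1/4$ for all $j\in U$. Moreover, if $|U|\ge M/2$, the mean $\bar z$ of the entries satisfies $\|\bar z-\theta\|\le0.01$.
- $|U_b^T|\ge M/2$.

The quantity $\langle z_j,\theta\rangle$ is an average of $d$ independent variables in $[-1,1]$ with mean $1/3$. For $|U|\ge M/2$, the quantity $\|\bar z-\theta\|^2$ is an average of $d$ independent variables in $[0,4]$ with mean at most $2/M\le5\cdot10^{-5}$. Apply Hoeffding's inequality and a union bound over at most $8^M$ events. For large $C_0$, the first condition fails with probability at most $10^{-3}$.

For the second condition, fix the sampled indices and take $j\notin I_b$. Condition also on the randomness of the rules and on all the tables except the entries of $j$ in block $b$. Reveal these entries round by round. The score of $(b,j)$ is then a martingale whose increments have conditional variance at most $1/d$. By the maximal inequality, $j$ is deleted with probability at most $T/d\le10^{-3}$.

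The expected number of deletions in block $b$ is therefore at most $Np/K+10^{-3}M\le2\cdot10^{-3}M$. By Markov's inequality, the second condition fails with probability at most $4\cdot10^{-3}$. The number $Z$ of irregular blocks thus satisfies $\mathbb EZ\le K/200$.

*Step 4: valid replies are correlated with $\theta$.* Consider a valid round $t$, and set $\sigma_b=1-\langle e_{(t,U_b^t)},u_b^t\rangle\ge0$. The decision equal to $(e_{(t,U_b^t)},\theta_b^t)$ on regular blocks and to zero elsewhere is robustly feasible. Summing the cost condition in (4) over the agents gives

$$
\sum_b\sigma_b\le Z+\sqrt2K\eta .
$$

Let $w_b$ count the scenarios of block $b$ whose constraints are farther than $\eta$ from the owner's reply. Since $V_t\le\varepsilon$, we have $\sum_bw_b\le KM/100$.

The left side of (11) is $\sqrt{20k}$-Lipschitz in $x$, and $\sqrt{20k}\,\eta\le1/20$ by (10). Hence all but at most $w_b$ elements $j\in U_b^t$ satisfy $\langle z_j,y_b^t\rangle\ge1/5-3\sigma_b$. The others satisfy $\langle z_j,y_b^t\rangle\ge-1$. In a regular block, averaging over $j$ gives

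$$
\langle\theta_b^t,y_b^t\rangle\ge0.19-3\sigma_b-2.4\,w_b/M .
$$

In an irregular block the same bound holds after subtracting $1.2$, because the left side is at least $-1$. Summing over the blocks,

$$
\sum_b\langle\theta_b^t,y_b^t\rangle\ge0.16K-4.2Z .
$$

In an invalid round the sum is at least $-K$. Each round is valid with probability at least $0.9$, so

$$
\mathbb E\sum_b\langle\theta_b^t,y_b^t\rangle\ge(0.144-0.1-0.021)K\ge K/50 .
$$

Together with (12), this gives $Np\ge KT/75$, that is, $N\ge mkT/(7500\varepsilon)$.

*Step 5: choice of parameters.* Let $n_0=80000\,C_0$, and set

$$
k=\min\Big\{\Big\lfloor\frac1{8000\eta^2}\Big\rfloor,\Big\lfloor\frac n{n_0}\Big\rfloor\Big\},\qquad T'=\min\Big\{T,\Big\lfloor\frac n{n_0k}\Big\rfloor\Big\}.
$$

Both are at least one, and (10) holds for the horizon $T'$. Apply the bound just proved to the first $T'$ rounds. The theorem follows from $kT'\ge\min\{T/(16000\eta^2),\,n/(2n_0)\}$. ∎

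Theorems 1 and 3 prove (3).

## 3. APPLICATION TO DISTRIBUTED OPTIMIZATION

We now turn to the two problem classes considered by Falsone et al. (2020), with $\eta=0$.

**i) Cost-coupled programs.** Let $f=\sum_if_i$ in (1). With uniform weights and steps $c_t>0$, the proximal algorithm of Margellos et al. (2018) is

$$
x_i^t=\arg\min_{x\in X\cap\bigcap_{\delta\in S_i}X_i(\delta)}\ f_i(x)+\frac1{2c_t}\Big\|x-\frac1m\sum_{l=1}^mx_l^{t-1}\Big\|^2. \tag{13}
$$

This is the plain rule under a particular protocol. Theorem 1 and Remark 1 therefore certify its iterates, and they do so for any network and weights.

The protocols of Section 2.2 were designed to exhaust the data. The next theorem shows that (13), which has no knowledge of $\mathbb P$, can exhaust them at the same rate.

**Theorem 4.** Fix $n\ge2$, $m$, $N$, $T$, steps $c_t>0$ and $\kappa>0$. There are a cost-coupled problem with linear costs, satisfying Assumption 1, and an initialization of (13) such that:

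1. for every dataset, the solution of (1) has violation probability zero;
2. $\mathbb EV_t\ge\frac12\min\{1,\ m\lfloor n/2\rfloor t/N\}-\kappa$ for all $t\le T$;
3. for every dataset, $V_t\ge1-\kappa$ whenever $N<t\le T$.

*Proof.* Let $X$ be a product of $\lfloor n/2\rfloor$ unit discs, with any remaining coordinate fixed at zero. Write $e(\varphi)=(\cos\varphi,\sin\varphi)$. Let every $f_i$ be minus the sum of the first coordinates of the discs, and start every agent at $e(\pi/2)$ in each disc.

Put $K=m\lfloor n/2\rfloor$ and take an integer $M\ge N/\kappa$. Let $\mathbb P$ be uniform on $KM$ scenarios, indexed by a disc, an agent $i$ and $j\le M$. Each scenario constrains only that agent in that disc. The iteration then separates over the discs, so we describe one. There, $x_i^t$ is the projection of

$$
v^t=\frac1m\sum_lx_l^{t-1}+c_te(0)
$$

onto the agent's feasible set.

Let $g_t(\varphi,\rho)$ be the angle of the vector $(1-\rho)e(\varphi)+c_te(0)$, for $\varphi\in(0,\pi/2]$ and $\rho\in[0,1)$. It is continuous, lies in $(0,\varphi)$, increases strictly in $\varphi$ and decreases strictly in $\rho$. For small $\rho$ the vector lies outside the disc.

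Set $\varphi_0=\pi/2$ and $\varphi_t=g_t(\varphi_{t-1},0)$. Working backwards from $T$, choose disjoint open intervals $W_t\subset(0,\pi/2)$ with $\varphi_t\in W_t$ and $g_{t+1}(W_t,0)\subseteq W_{t+1}$.

A *history* is a finite sequence of tuples $\mathbf j\in\{1,\dots,M+1\}^m$. We recursively assign distinct angles $\psi_h\in W_t$ to the histories $h$ of length $t-1$, starting from $\psi_\emptyset=\varphi_1$. For a small $\sigma_t>0$, define

$$
\rho^t_{i,j}=\sigma_t(M+1-j)(M+1)^{i-1},\qquad \psi_{(h,\mathbf j)}=g_{t+1}\Big(\psi_h,\frac1m\sum_i\rho^t_{i,j_i}\Big),
$$

where the second definition is needed only for $t<T$. The sum determines $\mathbf j$. We can therefore choose $\sigma_t$ so small that:

- the new angles are distinct and lie in $W_{t+1}$, and the corresponding vectors lie outside the disc;
- the caps $C_h=\{x:\|x\|\le1,\ \langle e(\psi_h),x\rangle\ge1-\max_{i,j}\rho^t_{i,j}\}$ have disjoint arcs with angles in $W_t$.

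All caps, over all rounds, are then pairwise disjoint, and none contains $e(0)$ or $e(\pi/2)$.

Scenario $(i,j)$ imposes $\langle e(\psi_h),x\rangle\le1-\rho^t_{i,j}$ for every $t\le T$ and every history $h$ of length $t-1$ in which $j$ does not occur as an $i$-th component. The point $e(0)$ satisfies all these constraints and is the unique minimizer over the disc. This proves claim 1.

Suppose $v^t$ lies outside the disc at angle $\psi_h$, as it does for $t=1$. Let $j_i$ be the smallest $j$ such that agent $i$ has sampled $(i,j)$ and $j$ is not an $i$-th component of $h$. Set $j_i=M+1$ if there is none.

The point $(1-\rho^t_{i,j_i})e(\psi_h)$ is the projection of $v^t$ onto a half-plane containing the agent's feasible set. It satisfies the sampled constraints for $h$, by the choice of $j_i$. It also lies in $C_h$, so it satisfies the constraints for all other histories. It therefore equals $x_i^t$, and $v^{t+1}$ has angle $\psi_{(h,\mathbf j)}$.

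By induction, at round $t$ the index $j_i$ is the $t$-th smallest distinct sampled index, or $M+1$ if there are fewer than $t$. The iterate $x_i^t$ violates every unsampled scenario $(i,j)$ with $j<j_i$. For $t>N$ this includes all unsampled scenarios, so $V_t\ge1-mN/(KM)\ge1-\kappa$. This proves claim 3.

For general $t$, scenario $(i,j)$ is violated unless it was sampled or at least $t$ sampled indices precede it. By Markov's inequality, it is violated with probability at least

$$
\Big(1-\frac{N(j-1)}{KMt}\Big)_+-\kappa .
$$

Averaging over $j$ gives

$$
\mathbb EV_t\ge\int_0^1\Big(1-\frac{N\xi}{Kt}\Big)_+d\xi-\kappa\ge\frac12\min\Big\{1,\frac{Kt}N\Big\}-\kappa,
$$

which is claim 2. ∎

For steps satisfying the conditions of Margellos et al. (2018), these iterates converge to the solution in claim 1. Convergence alone thus transfers no exact feasibility certificate to a given iterate.

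The violations in this example are small in size. If all iterates at round $t$ are known to be within $\eta$ of the solution of (1), they inherit its certificate with tolerance $\eta$. This uses information about the particular algorithm, so it does not conflict with Theorem 3.

**ii) Constraint-coupled programs.** Here agent $i$ has its own variable $x_i\in\mathbb R^n$, and the agents are linked by a convex constraint $\sum_ig_i(x_i)\le0$. In the dual method of Falsone et al. (2017), agent $i$ minimizes $f_i+\langle\lambda_i^t,g_i\rangle$ over its scenario constraints, for multipliers $\lambda_i^t\ge0$. It implements a weighted average of its replies.

With least-norm tie-breaking this is again the plain rule. By convexity, an average violates a scenario only if one of the replies does. Proposition 1 and Remark 1 therefore bound the probability that the averages violate the uncertain local constraints. Theorems 2 and 3 use only linear costs, so they apply to agents that must respond to arbitrary adaptively chosen prices.

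## 4. CONCLUDING REMARKS

We determined the order of the sample size needed to certify the iterates of a multi-agent scenario algorithm without knowing the algorithm. For exact feasibility and $n\ge3$ it is linear in the number of rounds. Plain reuse of the data attains this order, and a standard proximal method can require it. With a tolerance, the linear growth continues until the datasets are almost large enough to certify the whole feasible set.

Two questions remain open. The first is the factor $\ln(1/\eta)$ between the bounds in (3), which also governs the transition from (3) to (2) as $\eta\to0$. The second arises because the protocols of Theorems 2 and 3 depend on $\mathbb P$, while Theorem 4 concerns the plain rule. We do not know how much a different local rule can gain under one fixed algorithm such as (13).
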